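# AN ASYMPTOTICALLY OPTIMAL APPROXIMATE BUNDLE METHOD FOR NEAR-SOLUTIONS OF MONOTONE VARIATIONAL INEQUALITIES IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized variational inequality (P) given by a multivalued maximal monotone operator and a convex function on a Hilbert space. The vectors returned by the oracle are bounded by $M$, and a solution lies within distance $R$ of the starting point. The task is to come within distance $\delta$ of a point whose residual is at most $\varepsilon$. We give a bundle method that uses approximate subgradients with geometrically decreasing errors and needs $(1+o(1))(M/\varepsilon)^2\ln^2(R/\delta)$ oracle calls as $\varepsilon/M\to0$ and $\delta/R\to0$. In infinite dimension no deterministic method does better, even in the leading constant. For convex minimization with exact function values the asymptotic saving is at most a factor $\pi^2$. We also determine the possible speeds of strong convergence in infinite dimension. If $\varepsilon\le M/10$ and $\omega_k/k$ is positive and nonincreasing, convergence to a point of residual at most $\varepsilon$ can be guaranteed at rate $O(e^{-\omega_k})$ if and only if $\sum\omega_k^2/k^2<\infty$.

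**Keywords:** generalized variational inequality; maximal monotone operator; bundle method; approximate subgradient; oracle complexity; strong convergence.

**2020 AMS Subject Classification:** 49J40; 47H05; 90C25; 90C60

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subseteq H$ is nonempty, closed and convex, $F$ is a maximal monotone operator, and $\varphi$ is a l.s.c. proper convex function. We assume that $C$ lies in the interior of the domains of $F$ and $\varphi$. Our subject is the problem

$$
\text{(P)}\qquad\begin{cases}\text{find } x^*\in C \text{ and } r^*\in F(x^*)\text{ such that}\\ \langle r^*,x-x^*\rangle+\varphi(x)-\varphi(x^*)\ge0,\quad\forall x\in C.\end{cases}
$$

It is equivalent to $0\in T(x^*)$, where $T=F+\partial\varphi+N_C$ and $N_C$ is the normal cone of $C$.

Cohen's auxiliary problem principle [1] reduces (P) to a sequence of strongly convex subproblems. Salmon, Strodiot and Nguyen [2] replaced $\varphi$ in these subproblems by a bundle model. Shen and Pang [3] built the model from inexact data with geometrically decreasing errors. At a point $y\in C$, for a tolerance $\sigma\ge0$, their oracle supplies an approximate value of $\varphi(y)$ and vectors

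$$
r\in F(y),\qquad s\in\partial_\sigma\varphi(y). \tag{1.1}
$$

The convergence theory in [2, 3] asks for more than monotonicity, for instance paramonotonicity. In [3], norm convergence is obtained when a gap function is strongly convex, and no rate is given. We ask how fast (P) can be solved from the data (1.1), under monotonicity alone and by any method.

An accuracy criterion for this question needs two tolerances. The distance to the solution set may decrease arbitrarily slowly, and a point with small residual may never be reached (see Remark 3.1). Put

$$
S_\varepsilon=\{y\in C:\ \text{there is } v\in T(y)\text{ with }\|v\|\le\varepsilon\}.
$$

Each point of $S_\varepsilon$ solves (P) exactly after $F$ is shifted by a constant vector of norm at most $\varepsilon$. We look for a point within distance $\delta$ of $S_\varepsilon$. In minimization this criterion is known as near-stationarity [4, 5].

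Suppose that $\|r+s\|\le M$ in (1.1) and that a solution lies within distance $R$ of the starting point. Let $\mathcal N(\varepsilon,\delta)$ be the least number of oracle calls with which a deterministic method can guarantee the criterion. Projections onto $C$ are not counted. For infinite-dimensional $H$ we prove the following.

* As $\varepsilon/M\to0$ and $\delta/R\to0$, at any relative speed,
$$
\mathcal N(\varepsilon,\delta)=(1+o(1))\,\frac{M^2}{\varepsilon^2}\,\ln^2\frac R\delta. \tag{1.2}
$$
The upper bound allows errors that decrease geometrically at a suitable rate, and the lower bound holds for exact data.
* For $F=0$ and exact values of $\varphi$, at least $1/\pi^2-o(1)$ times this number of calls is still needed. So a bundle model of the function, as used in [2, 3], can gain only a constant factor in the worst case over a method that sees only the operator.
* Let $\varepsilon\le M/10$ and let $\omega_k/k$ be positive and nonincreasing. Strong convergence to a point of $S_\varepsilon$ can be guaranteed at rate $O(e^{-\omega_k})$ exactly when $\sum\omega_k^2/k^2<\infty$.

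Several earlier results bear on these statements. Burachik, Sagastizábal and Svaiter [6] gave a convergent bundle method for general maximal monotone operators. Monteiro and Svaiter [7] bounded the number of inexact proximal steps for a related criterion with two tolerances. Subgradient methods with geometric steps converge linearly under a sharpness condition [8], which we do not assume.

The closest upper bounds that we know come from Allen-Zhu's recursive regularization [9]. It was carried over to near-stationarity of nonsmooth convex functions by Davis and Drusvyatskiy [4], and to minimax problems by Chen and Luo [10]. These results allow stochastic data, and their bounds contain the cube of a logarithm. In our notation this corresponds to the order $(M/\varepsilon)^2\ln^3(R/\delta)$. The lower bounds known to us, for exact data [11, 12] and for noisy data [13], contain at most one logarithmic factor. For recent work on the stochastic problems see [14, 15].

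For fixed $\varepsilon$, these bounds leave the best distance after $N$ calls between $e^{-cN}$ and $e^{-cN^{1/3}}$. By (1.2) the true exponent is of order $\sqrt N$. In particular, no method has a linear rate that is independent of the dimension.

Section 2 presents the algorithm and its convergence estimates, which hold in every Hilbert space. Section 3 constructs the hard problems and proves the main theorems. It also gives consequences for Goldstein stationarity and for small gradients of smooth convex functions.

## 2. An approximate bundle algorithm for problem (P)

The method compresses the whole bundle into one pair $(x^k,w^k)$. Aggregation of this kind goes back to Kiwiel [16]. Averaging points and operator values with the same weights underlies the transportation formula used in [6]. The iteration also resembles Ruszczyński's method of averaged directions [17]. The essential feature here is that the stepsize is multiplied at each iteration by the weight given to the old bundle.

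**Approximate Bundle Algorithm for Problem (P):**

Choose $x^0\in C$, $\mu_0>0$, weights $t_k\in(0,1)$ and tolerances $\sigma_k\ge0$. Set $w^0=0$ and $k=1$.

**Step 1:** Put $\mu_k=(1-t_k)\mu_{k-1}$ and compute
$$
y^k=\operatorname*{argmin}_{y\in C}\Big\{\langle w^{k-1},y\rangle+\frac1{2\mu_k}\|y-x^{k-1}\|^2\Big\},\qquad d^k=\frac{x^{k-1}-y^k}{\mu_k}.
$$

**Step 2:** Obtain $r^k\in F(y^k)$ and $s^k\in\partial_{\sigma_k}\varphi(y^k)$, and put $g^k=r^k+s^k$.

**Step 3:** Set
$$
x^k=(1-t_k)x^{k-1}+t_ky^k,\qquad w^k=(1-t_k)d^k+t_kg^k.
$$
Increase $k$ by one and return to Step 1.

Each iteration uses one projection and one oracle call. Values of $\varphi$ are not used.

**Assumption A:**

* $F$ is maximal monotone, and $\varphi$ is l.s.c., proper and convex;
* $C$ is nonempty, closed and convex, and $C\subseteq\operatorname{int}(\operatorname{dom}F)\cap\operatorname{int}(\operatorname{dom}\varphi)$;
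* problem (P) has a solution $x^*$ with $\|x^0-x^*\|\le R$;
* every answer (1.1) given by the oracle satisfies $\|r+s\|\le M$.

We use three standard facts [18]. Under Assumption A, the operator $T$ is maximal monotone, by Rockafellar's sum theorem in Hilbert space. Its graph is sequentially closed under strong convergence of the points and weak convergence of the values. Finally, by Minty's theorem, for each $x\in H$ and $\mu>0$ there are $y$ and $v\in T(y)$ with $x=y+\mu v$.

Put
$$
b_k=\sum_{i=1}^k\Big(t_i^2M^2+\frac{2t_i\sigma_i}{\mu_i}\Big).
$$

**Proposition 2.1.** *Under Assumption A, for all $k\ge0$ and all $y,v$ with $v\in T(y)$,*
$$
\|w^k\|^2-\frac2{\mu_k}\langle v-w^k,y-x^k\rangle\le\frac{2R}{\mu_0}\|v\|+b_k. \tag{2.1}
$$

*Proof.* Write $A_k=\langle v-w^k,y-x^k\rangle$. Since $\langle v,y-x^*\rangle\ge0$, we have $A_0\ge\langle v,x^*-x^0\rangle\ge-R\|v\|$. This is (2.1) for $k=0$.

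Let $k\ge1$ and $t=t_k$. The optimality condition in Step 1 gives $n^k:=d^k-w^{k-1}\in N_C(y^k)$. Set $v^k=g^k+\frac{1-t}{t}n^k$, so that
$$
w^k=(1-t)w^{k-1}+tv^k.
$$
For $s\in\partial\varphi(y)$, adding the two subgradient inequalities gives $\langle s-s^k,y-y^k\rangle\ge-\sigma_k$. As $F$ and $N_C$ are monotone, it follows that
$$
\langle v-v^k,y-y^k\rangle\ge-\sigma_k.
$$
Expanding the two convex combinations in $A_k$, we obtain
$$
\begin{aligned}
A_k&=(1-t)A_{k-1}+t\langle v-v^k,y-y^k\rangle-t(1-t)\langle v^k-w^{k-1},y^k-x^{k-1}\rangle\\
&\ge(1-t)A_{k-1}-t\sigma_k+\mu_k\langle w^k-w^{k-1},u\rangle,
\end{aligned}
$$
where $u=(1-t)d^k$. Since $w^k-u=tg^k$,
$$
\begin{aligned}
2\langle w^k-w^{k-1},u\rangle&=\|w^k\|^2-\|w^{k-1}\|^2-\|w^k-u\|^2+\|w^{k-1}-u\|^2\\
&\ge\|w^k\|^2-\|w^{k-1}\|^2-t^2M^2.
\end{aligned}
$$
Multiply the estimate for $A_k$ by $2/\mu_k$ and use $(1-t)/\mu_k=1/\mu_{k-1}$. This gives
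$$
\|w^k\|^2-\frac{2A_k}{\mu_k}\le\|w^{k-1}\|^2-\frac{2A_{k-1}}{\mu_{k-1}}+t^2M^2+\frac{2t\sigma_k}{\mu_k},
$$
and (2.1) follows by induction. ∎

**Proposition 2.2.** *Under Assumption A, suppose that $2R/\mu_0+\sqrt{b_k}\le\varepsilon$. Then $\|w^k\|\le\sqrt2\,\varepsilon$, and there is $z^k\in S_\varepsilon$ with $\|x^k-z^k\|\le\varepsilon\mu_k$.*

*Proof.* By Minty's theorem, $x^k=z^k+\mu_kv$ for some $z^k$ and $v\in T(z^k)$. With $c=2R/\mu_0$, inequality (2.1) for this pair reads
$$
\|v\|^2+\|v-w^k\|^2\le c\|v\|+b_k.
$$
Hence $\|v\|\le c+\sqrt{b_k}\le\varepsilon$, which proves the statement about $z^k$. The right-hand side is then at most $(c+\sqrt{b_k})\varepsilon\le\varepsilon^2$. Therefore $\|w^k\|\le\|v\|+\|v-w^k\|\le\sqrt2\,\varepsilon$. ∎

**Definition 2.1.** *A point $x$ is an $(\varepsilon,\delta)$-solution of (P) if $\operatorname{dist}(x,S_\varepsilon)\le\delta$.*

**Theorem 2.1.** *Under Assumption A, let $0<\varepsilon\le M$, $0<\eta<1$ and $N\ge1$. Run the algorithm with*
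$$
\mu_0=\frac{2R}{\eta\varepsilon},\qquad t_k=t=\frac{1-\eta}{1+\eta}\cdot\frac{\varepsilon}{M\sqrt N},\qquad\sigma_k\le\eta M^2t\mu_0(1-t)^k.
$$
*Then some $z^N\in S_\varepsilon$ satisfies*
$$
\|x^N-z^N\|\le\frac{2R}{\eta}\exp\Big(-\frac{1-\eta}{1+\eta}\cdot\frac{\varepsilon\sqrt N}{M}\Big). \tag{2.2}
$$

*Proof.* We have $2R/\mu_0=\eta\varepsilon$ and $b_N\le(1+2\eta)Nt^2M^2\le(1-\eta)^2\varepsilon^2$. Apply Proposition 2.2 and use $\mu_N\le\mu_0e^{-Nt}$. ∎

With square-summable weights the whole sequence converges in norm.

**Theorem 2.2.** *Under Assumption A, let $\varepsilon>0$ and suppose that*
$$
\mu_0=\frac{4R}\varepsilon,\qquad\sum t_k=\infty,\qquad\sum t_k^2\le\frac{\varepsilon^2}{12M^2},\qquad\sigma_k\le M^2t_k\mu_k.
$$
*Then $\{x^k\}$ converges strongly to a point $\bar x\in S_\varepsilon$, and*
$$
\|x^k-\bar x\|\le6R\exp\big(-(t_1+\dots+t_k)\big). \tag{2.3}
$$

*Proof.* Here $b_k\le\varepsilon^2/4$, so Proposition 2.2 applies for every $k$. The point $y^k$ is the projection of $x^{k-1}-\mu_kw^{k-1}$ onto $C$, and $x^{k-1}\in C$. Hence
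$$
\|x^k-x^{k-1}\|\le t_k\mu_k\|w^{k-1}\|\le\sqrt2\,\varepsilon(\mu_{k-1}-\mu_k).
$$
So $\{x^k\}$ has a strong limit $\bar x$ with $\|x^k-\bar x\|\le\sqrt2\,\varepsilon\mu_k$, which gives (2.3).

Since $\mu_k\to0$, also $z^k\to\bar x$. Choose an element of norm at most $\varepsilon$ in each $T(z^k)$. A subsequence converges weakly to an element of $T(\bar x)$ of norm at most $\varepsilon$. ∎

## 3. Complexity analysis

In this section $H$ is infinite-dimensional and $0<\varepsilon\le M/10$. The hard problems have $C=H$ and $x^0=0$. Their oracles are exact and return the value of $\varphi$. As usual, the rule by which the oracle selects an element of $F(y)$ is part of the problem.

The lower bounds hold even when many calls are made at once.

**Definition 3.1.** *A method works in rounds. In round $k$ it chooses a finite set $Q_k\subset H$, as a function of the earlier answers, and calls the oracle at every point of $Q_k$. The points that it outputs after $N$ rounds are, by convention, included in $Q_{N+1}$.*

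Let $e_1,e_2,\dots$ be the standard basis of $\ell^2$. Put $E_k=\operatorname{span}(e_1,\dots,e_k)$ and $E_0=\{0\}$.

**Definition 3.2.** *A chain is an everywhere defined maximal monotone operator $A$ on $\ell^2$ such that $A(x)\cap E_{k+1}\ne\emptyset$ for all $k\ge0$ and $x\in E_k$.*

The next lemma is the resisting oracle argument of Nemirovski and Yudin [11], in the form used for chains in [19].

**Lemma 3.1.** *Let a chain $A$ and a method be given. There are a linear isometry $U:\ell^2\to H$ and an oracle for $UAU^*$ such that $U^*Q_{N+1}\subseteq E_N$ for all $N\ge0$. If $A=\partial f$, the oracle may also return the values of $f\circ U^*$.*

*Proof.* Fix a selection $\tilde A$ of $A$ with $\tilde A(E_k)\subseteq E_{k+1}$ for all $k$. Once $Q_k$ is known, choose a unit vector $Ue_k$ orthogonal to $Ue_1,\dots,Ue_{k-1}$ and to $Q_1\cup\dots\cup Q_k$.

Let $x\in Q_k$. Whatever later choices are made under this rule,
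$$
U^*x=\sum_{i<k}\langle x,Ue_i\rangle e_i\in E_{k-1}.
$$
So the answers $U\tilde A(U^*x)$ and $f(U^*x)$ are already determined by $Ue_1,\dots,Ue_k$. They determine $Q_{k+1}$, and the construction continues. ∎

The operator $UAU^*$ is the product of a copy of $A$ and a zero operator, so it is maximal monotone. Its set $S_\varepsilon$ is the inverse image under $U^*$ of the corresponding set for $A$. Since $\|U^*\|=1$, it is enough to build chains whose points of small residual are far from $E_N$.

We use the notation
$$
a=M-5\varepsilon,\qquad m=M-2\varepsilon,
$$
$$
B=\{w\in\ell^2:w\ge0,\ \|w\|\le2\varepsilon\},\qquad D=\{w\in\ell^2:w\ge0,\ \|w\|\le M\}.
$$
For $w\in B$ and $k\ge0$, put
$$
w^{[k]}=(w_1,\dots,w_k,m,0,0,\dots)\in D\c@ E_{k+1}.
$$

Here and below $D\cap E_{k+1}$ is a compact convex set, and it contains $w^{[k]}$ because $\|w^{[k]}\|\le2\varepsilon+m=M$.

**Lemma 3.2.** *Let $X$ be $\ell^2$ or $E_d$, and let $A$ be monotone on $\ell^2$ with values in $D\cap X$. Suppose that $p:B\cap X\to X$ has continuous coordinates and that $w\in A(-p(w))$ for every $w\in B\cap X$. If $v\in A(y)$ and $\|v\|\le\varepsilon$, then $y_j\le-p_j(v)$ whenever $e_j\in X$.*

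*Proof.* For $0<s\le\varepsilon$ we have $v+se_j\in B\cap X$. Monotonicity gives $\langle se_j,-p(v+se_j)-y\rangle\ge0$. Divide by $s$ and let $s\to0$. ∎

The first construction gives the sharp constant.

**Proposition 3.1.** *Let $\beta\in\ell^2$ be nonnegative and nonincreasing. There is a chain $A$ with values in $D$ and with $0\in A(-\beta)$ that has the following property. If $v\in A(y)$ and $\|v\|\le\varepsilon$, then*
$$
y_j\le-\beta_j\exp\Big(-\frac{v_1+\dots+v_j}{a}\Big),\qquad j\ge1. \tag{3.1}
$$

*Proof.* For $w\in B$ put $p_j(w)=\beta_j\exp(-(w_1+\dots+w_j)/a)$, and let
$$
\Gamma=\{(-p(w),w):w\in B\}.
$$
We extend $\Gamma$ to the graph of a chain in three steps.

1\. We first show that, for $w,w'\in B$ and $k\ge0$,
$$
\sum_{j\le k}(w_j-w_j')\big(p_j(w')-p_j(w)\big)\ge0, \tag{3.2}
$$
$$
\sum_{j>k}w_jp_j(w)\le m\,p_{k+1}(w). \tag{3.3}
$$

Let $c_j=\sum_{i\le j}(w_i-w'_i)$ and $\bar p_j=\int_0^1p_j(w'+s(w-w'))\,ds$. Then $p_j(w')-p_j(w)=c_j\bar p_j/a$. The numbers $\bar p_j$ are nonnegative and nonincreasing in $j$. For $k\ge1$, the sum in (3.2), multiplied by $a$, is therefore
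$$
\sum_{j\le k}\bar p_jc_j(c_j-c_{j-1})\ge\frac12\sum_{j\le k}\bar p_j(c_j^2-c_{j-1}^2)=\frac12\bar p_kc_k^2+\frac12\sum_{j<k}(\bar p_j-\bar p_{j+1})c_j^2\ge0.
$$
Letting $k\to\infty$ in (3.2) shows that $\Gamma$ is monotone.

For $j\ge2$ we have $p_{j-1}(w)\ge p_j(w)(1+w_j/a)$, that is, $w_jp_j(w)\le a(p_{j-1}(w)-p_j(w))$. Sum this over $j\ge k+2$ and add the term $j=k+1$. The left side of (3.3) is then at most $(a+2\varepsilon)p_{k+1}(w)$, and $a+2\varepsilon\le m$.

2\. Suppose that $\Lambda\subseteq E_k\times(D\cap E_{k+1})$, that $\Gamma\cup\Lambda$ is monotone, and that $x\in E_k$. We claim that some pair $(x,g)$ with $g\in D\cap E_{k+1}$ can be added without destroying monotonicity. The argument adapts that of Debrunner and Flor [20].

By compactness it suffices to treat finitely many pairs $(x^i,g^i)$ of $\Gamma\cup\Lambda$. By the minimax theorem it then suffices to find, for each probability vector $(\alpha_i)$, a point $g\in D\cap E_{k+1}$ with
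$$
\sum_i\alpha_i\langle g-g^i,x-x^i\rangle\ge0. \tag{3.4}
$$
Put $\hat g^i=g^i$ for pairs in $\Lambda$, and $\hat g^i=(g^i)^{[k]}$ for the other pairs. Take $g=\sum_i\alpha_i\hat g^i$.

Every $\hat g^i-g^i$ is orthogonal to $E_k$, so the terms containing $x$ cancel in (3.4). What remains is $\frac12\sum_{i,l}\alpha_i\alpha_lc_{il}$, where
$$
c_{il}=\langle g^i-\hat g^l,x^i\rangle+\langle g^l-\hat g^i,x^l\rangle.
$$
If the $i$-th pair is in $\Lambda$, then $x^i\in E_k$ and $\hat g^i=g^i$. Hence $c_{il}=\langle g^i-g^l,x^i-x^l\rangle\ge0$. The same holds if the $l$-th pair is in $\Lambda$.

Otherwise both pairs are in $\Gamma$. Writing $g^i=w$ and $g^l=w'$, we get
$$
\begin{aligned}
c_{il}={}&\sum_{j\le k}(w_j-w'_j)\big(p_j(w')-p_j(w)\big)\\
&+\Big[mp_{k+1}(w)-\sum_{j>k}w_jp_j(w)\Big]+\Big[mp_{k+1}(w')-\sum_{j>k}w'_jp_j(w')\Big].
\end{aligned}
$$
This is nonnegative by (3.2) and (3.3), which proves the claim.

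3\. By Zorn's lemma, choose successively sets $\Lambda_0\subseteq\Lambda_1\subseteq\cdots$ such that $\Lambda_k$ is maximal among the subsets of $E_k\times(D\cap E_{k+1})$ whose union with $\Gamma$ is monotone. By step 2, the domain of $\Lambda_k$ is all of $E_k$. The set $\Gamma\cup\bigcup_k\Lambda_k$ is monotone and has its range in $D$.

In a Hilbert space, a nonempty monotone set has a maximal monotone extension whose range lies in the closed convex hull of the original range. Moreover, a maximal monotone operator with bounded range is everywhere defined. Both facts are in [18, Chapter 21], stated there for the inverse operator.

Let $A$ be such an extension. It is a chain with values in $D$, and its graph contains $\Gamma$. Taking $w=0$ gives $0\in A(-\beta)$, and Lemma 3.2 gives (3.1). ∎

The map $p$ above is in general not a gradient, so minimization needs a different construction.

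**Proposition 3.2.** *For an integer $d\ge1$ put*
$$
\kappa=\exp(-\pi\varepsilon\sqrt d/a),\qquad\tau=\varepsilon\kappa^3/d.
$$
*There is a convex $M$-Lipschitz function $f$ on $\ell^2$, depending only on the first $d$ coordinates, such that:*

*(a) $f$ has a minimizer of norm at most $\sqrt d$;*

*(b) if $v\in\partial f(y)$ and $\|v\|\le\varepsilon$, then $y_j\le-\kappa$ for $j=1,\dots,d$;*

*(c) if $\operatorname{dist}(x,E_k)<\tau/(2M)$, then $\partial f(x)\subseteq E_{k+1}$. In particular, $\partial f$ is a chain.*

*Proof.* 1\. Let $\theta=\varepsilon/\sqrt d$ and
$$
q(u)=\theta\tan\frac{\pi u}{2a},\qquad0\le u<a.
$$
Let $J:[0,\infty)\to[0,a)$ be the inverse of $u\mapsto u+q(u)$. It is smooth, increasing and concave. For $w\in E_d$ with $w\ge0$, define
$$
u_d=0,\qquad u_{j-1}=J\big(\min\{u_j+w_j,\ a+2\varepsilon\}\big)\quad(j=d,\dots,1),\qquad\Phi(w)=u_0. \tag{3.5}
$$
By backward induction every $u_j$ is a continuous concave function of $w$. In particular $\Phi$ is concave.

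Now let $w\in B\cap E_d$. Then $u_j+w_j<a+2\varepsilon$ for all $j$, so the truncation in (3.5) is inactive near $w$. Thus $\Phi$ is smooth near $w$, up to the boundary of the orthant. Its gradient $p(w)$ is given by
$$
p_j(w)=\prod_{i=1}^j\frac1{1+q'(u_{i-1})}\le1.
$$

Put $q_i=q(u_{i-1})$. By (3.5), $w_i-q_i=u_{i-1}-u_i$. Since $q$ is increasing,
$$
\sum_{i=1}^dq_i(w_i-q_i)\ge\sum_{i=1}^d\int_{u_i}^{u_{i-1}}q(u)\,du=\int_0^{u_0}q(u)\,du\ge0.
$$
The Cauchy–Schwarz inequality now gives $\sum q_i^2\le\|w\|^2$. Using $q'=\frac\pi{2a}(\theta+q^2/\theta)$, we find
$$
p_j(w)\ge\exp\Big(-\frac\pi{2a}\Big(\theta d+\frac{\|w\|^2}\theta\Big)\Big)\ge
\begin{cases}\kappa,&\|w\|\le\varepsilon,\\ \kappa^3,&\|w\|\le2\varepsilon.\end{cases} \tag{3.6}
$$

2\. In this proof only, set $w^{[d]}=w$. Define
$$
f(x)=\max\big\{\langle w^{[k]},x\rangle+\Phi(w^{[k]})+(d-k)\tau:\ w\in B\cap E_d,\ 0\le k\le d\big\}. \tag{3.7}
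$$
The index set is compact, so $\partial f(x)$ is the convex hull of the slopes of the active pieces. Hence $\partial f(x)\subseteq D\cap E_d$, and $f$ is $M$-Lipschitz.

Fix $w\in B\cap E_d$. We show that the piece $(w,d)$ is active at $-p(w)$. Concavity gives
$$
\Phi(z)-\langle z,p(w)\rangle\le\Phi(w)-\langle w,p(w)\rangle\qquad(z\in E_d,\ z\ge0). \tag{3.8}
$$
This compares $(w,d)$ with every piece $(w',d)$.

For a piece $(w',k)$ with $k<d$, take $z=(w')^{[k]}-\varepsilon e_{k+1}$. Then $z_{k+1}=a+2\varepsilon$, so $\Phi(z)=\Phi((w')^{[k]})$. The value of this piece at $-p(w)$ is
$$
\Phi(z)-\langle z,p(w)\rangle-\varepsilon p_{k+1}(w)+(d-k)\tau.
$$
By (3.6), $\varepsilon p_{k+1}(w)\ge d\tau$, so (3.8) again gives the comparison.

Thus $w\in\partial f(-p(w))$. Taking $w=0$ proves (a). Lemma 3.2 and (3.6) prove (b).

3\. Statement (c) is clear for $k\ge d$. Let $k<l\le d$ and $w\in B\cap E_d$. The vectors $w^{[k]}$ and $w^{[l]}$ have the same first $k$ coordinates. For $w^{[k]}$, the number $u_k$ in (3.5) takes its largest possible value $J(a+2\varepsilon)$. Hence $\Phi(w^{[k]})\ge\Phi(w^{[l]})$. Also
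$$
|\langle w^{[k]}-w^{[l]},x\rangle|\le2M\operatorname{dist}(x,E_k)<\tau.
$$
So at $x$ the piece $(w,l)$ lies strictly below the piece $(w,k)$. All active slopes therefore belong to $E_{k+1}$. ∎

We come to the main results. Recall that $\mathcal N(\varepsilon,\delta)$ is the least number of calls with which a deterministic method finds an $(\varepsilon,\delta)$-solution of every problem satisfying Assumption A. The method may request exact data, including values of $\varphi$. Let $\mathcal N_0(\varepsilon,\delta)$ be the same number for the subclass $F=0$.

**Theorem 3.1.** *Let $H$ be infinite-dimensional, $0<\varepsilon\le M/10$ and $K=\ln(R/\delta)\ge2$. Then*
$$
\mathcal N_0(\varepsilon,\delta)\le\mathcal N(\varepsilon,\delta)\le\Big\lceil\Big(\frac{K+1}{K-1}\cdot\frac M\varepsilon\,\big(K+\ln(2K)\big)\Big)^2\Big\rceil, \tag{3.9}
$$
$$
\mathcal N(\varepsilon,\delta)\ge(1-K^{-2})\Big\lfloor\Big(\frac{M-5\varepsilon}\varepsilon\,(K-\ln K)\Big)^2\Big\rfloor, \tag{3.10}
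$$
$$
\mathcal N_0(\varepsilon,\delta)\ge(1-K^{-2})\Big\lfloor\Big(\frac{M-5\varepsilon}{\pi\varepsilon}\,(K-\ln K)\Big)^2\Big\rfloor. \tag{3.11}
$$
*In particular, both numbers are of order $(M/\varepsilon)^2K^2$ throughout this range, and (1.2) holds.*

*Proof.* The bound (3.9) is Theorem 2.1 with $\eta=1/K$.

Let $c=1$ for (3.10) and $c=\pi$ for (3.11), and put
$$
d=\Big\lfloor\Big(\frac{a(K-\ln K)}{c\varepsilon}\Big)^2\Big\rfloor\ge1,\qquad s=\frac R{\sqrt d}.
$$
For $c=1$, take the chain of Proposition 3.1 with $\beta_j=s$ for $j\le d$ and $\beta_j=0$ for $j>d$. In (3.1) we then have $v_1+\dots+v_j\le\varepsilon\sqrt d$ for $j\le d$. For $c=\pi$, take the subdifferential of $x\mapsto sf(x/s)$, with $f$ from Proposition 3.2.

In both cases the chain is bounded by $M$ and has a zero of norm at most $R$. Every point $y$ with residual at most $\varepsilon$ satisfies
$$
y_j\le-s\exp(-c\varepsilon\sqrt d/a)\le-sKe^{-K},\qquad j=1,\dots,d.
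$$

Now apply Lemma 3.1 to a given method. In the first case we obtain a problem (P) with $\varphi=0$, and in the second a problem with $F=0$. An output $x$ after $N<d$ rounds has $U^*x\in E_N$. Therefore
$$
\operatorname{dist}(x,S_\varepsilon)\ge\sqrt{d-N}\,sKe^{-K}=\delta K\sqrt{1-N/d}.
$$
This exceeds $\delta$ when $N<(1-K^{-2})d$. ∎

The next theorem concerns a single infinite run with a single limit.

**Theorem 3.2.** *Let $H$ be infinite-dimensional and $0<\varepsilon\le M/10$. Let $\{\omega_k\}_{k\ge1}$ be positive, with $\omega_k/k$ nonincreasing. The following are equivalent:*

*(i) There is a deterministic method, making one oracle call per iteration, whose iterates on every problem satisfying Assumption A converge strongly to some $\bar x\in S_\varepsilon$ with $\|x^k-\bar x\|=O(e^{-\omega_k})$. The implied constant may depend on the problem.*

*(ii) $\sum_{k\ge1}\omega_k^2/k^2<\infty$.*

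*When (ii) holds, the algorithm of Section 2 attains this rate.*

*Proof.* Assume (ii) and put $t_k=\min\{\eta,(1+\omega_k)/k\}$. Then $\sum t_k=\infty$. By dominated convergence, $\sum t_k^2\le\varepsilon^2/(12M^2)$ for small $\eta>0$. For all large $k$ we have $t_k=(1+\omega_k)/k$, and so
$$
t_1+\dots+t_k\ge\sum_{i\le k}\frac{\omega_i}{i}-O(1)\ge\omega_k-O(1).
$$
Theorem 2.2 now gives (i).

Assume (i). Apply Proposition 3.1 with $\beta_j=R/(2j)$, for which $\|\beta\|\le R$, and then apply Lemma 3.1. Let $\bar x\in S_\varepsilon$ be the limit of the method on the resulting problem. Choose $v\in A(U^*\bar x)$ with $\|v\|\le\varepsilon$.

The coordinate $k+1$ of $U^*x^k$ vanishes. By (3.1), for every $k$,
$$
\|x^k-\bar x\|\ge\frac R{2(k+1)}\exp\Big(-\frac{v_1+\dots+v_{k+1}}a\Big).
$$
Consequently
$$
\frac{\omega_k}k\le\frac{O(1)+\ln(k+1)}k+\frac{v_1+\dots+v_k}{ak}.
$$
The first term is square-summable. So is the second, by Hardy's inequality
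$$
\sum_k\Big(\frac{v_1+\dots+v_k}{k}\Big)^2\le4\|v\|^2.
$$
This proves (ii). ∎

For example, when $\alpha\ge0$ the rate $\exp(-\sqrt k/\ln^\alpha(k+1))$ is attainable exactly when $\alpha>1/2$.

Two familiar tasks of convex minimization have the same complexity. A point $x$ is *Goldstein $(\delta,\varepsilon)$-stationary* [21, 12] if some convex combination of subgradients, taken at points within distance $\delta$ of $x$, has norm at most $\varepsilon$.

**Corollary 3.1.** *Let $H$ be infinite-dimensional and $0<\varepsilon\le M/20$. Consider deterministic methods that use exact values and subgradients of a convex $M$-Lipschitz function $\varphi$ on $H$ with a minimizer of norm at most $R$.*

*(a) If $R/\delta\ge(M/\varepsilon)^3$, the complexity of finding a Goldstein $(\delta,\varepsilon)$-stationary point is $\Theta\big((M/\varepsilon)^2\ln^2(R/\delta)\big)$.*

*(b) If $\nabla\varphi$ is also $L$-Lipschitz and $LR/\varepsilon\ge(M/\varepsilon)^{12}$, the complexity of finding $x$ with $\|\nabla\varphi(x)\|\le\varepsilon$ is $\Theta\big((M/\varepsilon)^2\ln^2(LR/\varepsilon)\big)$.*

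*Proof.* The upper bounds follow from Theorem 2.1. For (b), note that an $(\varepsilon/2,\varepsilon/(2L))$-solution has gradient of norm at most $\varepsilon$.

(a) Let $x$ be Goldstein stationary, with convex combination $w$. Monotonicity gives $\langle v-w,y-x\rangle\ge-2M\delta$ whenever $v\in\partial\varphi(y)$. Choose such a pair with $x=y+(M\delta/\varepsilon^2)v$. Then $\|v\|^2-\varepsilon\|v\|\le2\varepsilon^2$, so $\|v\|\le2\varepsilon$.

Thus $x$ is a $(2\varepsilon,2M\delta/\varepsilon)$-solution. Under our assumptions $R\varepsilon/(2M\delta)\ge(R/\delta)^{1/2}$. The functions used for (3.11) therefore give the lower bound.

(b) We smooth the hard function, following an idea of Guzmán and Nemirovski [22]. Let $f_\lambda$ be the Moreau envelope of the function in Proposition 3.2, with $\lambda=\tau/(4M^2)$. It is convex and $M$-Lipschitz, has the same minimizers as $f$, and has a $1/\lambda$-Lipschitz gradient. The vector $v=\nabla f_\lambda(x)$ satisfies $v\in\partial f(x-\lambda v)$.

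Since $\lambda\|v\|<\tau/(2M)$, part (c) of that proposition shows that $\nabla f_\lambda$ is a chain. If $x\in E_{d-1}$ and $\|v\|\le\varepsilon$, its part (b) would give $\kappa\le\lambda v_d\le\lambda\varepsilon$, which is false. By Lemma 3.1, at least $d$ calls are needed.

Rescale as in Theorem 3.1, and let $L_d$ be the resulting Lipschitz bound for the gradient. With $n=M/\varepsilon$ and $z=\sqrt d/n$, and using $a\ge M/2$, we have
$$
\frac{L_dR}\varepsilon=4n^2d^{3/2}\kappa^{-3}\le4n^5z^3e^{6\pi z}\le n^6e^{22z}.
$$
Since $n^6\le(LR/\varepsilon)^{1/2}$, the choice $d=\lfloor(n\ln(LR/\varepsilon)/44)^2\rfloor$ gives $L_d\le L$. ∎

**Remark 3.1.** Proposition 3.1 shows why both tolerances are needed. If all $\beta_j>0$, no point of $E_N$ has residual at most $\varepsilon$. Taking $v=0$ in (3.1), the distance from $E_N$ to the exact solutions is at least $(\sum_{j>N}\beta_j^2)^{1/2}$, which can tend to zero arbitrarily slowly.

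**Remark 3.2.** The bounds (3.10) and (3.11) count rounds, so finitely many parallel calls do not help. They also apply to randomized methods whose random seed takes countably many values. Given $\eta>0$, choose finitely many seeds of total probability above $1-\eta$ and run them in parallel. One problem then defeats all of them.

We do not determine the exact constant for $\mathcal N_0$, the exact constant for $\mathcal N$ at a fixed ratio $\varepsilon/M$, or the complexity in a fixed finite dimension.
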